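\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sink}{\operatorname{sink}}
\newcommand{\rec}{\operatorname{rec}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[Monotone paths and facet-recursive simplex algorithms]
{Monotone Paths on Dual Cyclic 4-Polytopes and\\
Facet-Recursive Simplex Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  On any realization of a dual cyclic 4-polytope with $n$ facets, every
  path that is monotone for a linear function has fewer than $90n$
  edges. So all pivot rules are linear there, and for large $n$
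  Gillmann's quadratic examples for random facet are not linear programs.
  In contrast, other simple polytopes are slow for every rule that
  recurses on a facet through the current vertex, however the facets
  are chosen. On the worst linear programs with $n$ facets, the shortest
  run of such a rule has $\Theta(n^{\lfloor d/2\rfloor})$ steps in fixed
  dimension $d\ge2$, and $\exp(\Theta(\sqrt n))$ steps if the dimension
  is unrestricted.
\end{abstract}

\maketitle

\section{Introduction}

The simplex algorithm minimizes a linear function over a simple
$d$-polytope with $n$ facets by walking down its edges. Many pivot rules
use only the directions of the edges, and so they run on any \emph{acyclic
unique sink orientation} (AUSO). A slow AUSO need not come from a linear
program. For example, random facet is superpolynomial on Matou\v{s}ek's
abstract cubes \cite{Mat}, but quadratic on the realizable ones \cite{Gar}.

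Gillmann \cite{Gil} proved that random edge takes $O(n)$ expected steps on
all AUSOs of dual cyclic 4-polytopes, which have $n(n-3)/2$ vertices. He
also gave AUSOs of these polytopes on which random facet takes
$\Omega(n^2)$ steps, and he noted that the same holds for any rule that
recurses on incident facets. We ask whether this obstruction to recursion
occurs in linear programs. It does not on his polytopes. It does on
others, and there it grows rapidly with the dimension.

\paragraph{Random Facet}
The random facet rule of Kalai \cite{Kal1} and of Matou\v{s}ek, Sharir,
and Welzl \cite{MSW} optimizes recursively over a random facet through the
current vertex, pivots out of that facet, and repeats. Friedmann, Hansen,
and Zwick \cite{FHZ} constructed linear programs on which it needs
$\exp(\tilde\Omega(n^{1/3}))$ expected steps. Their analysis depends on the
choices being random. We allow the best possible choices.

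Lower bounds for other classes of rules are known, such as ranking-based
rules \cite{DLMM} and shadow rules \cite{Bla}. Closest in spirit is the
result of Black and Xue \cite{BX} that all coherent monotone paths can be
exponentially long. The recent disproof of the polynomial Hirsch
conjecture (see the account in \cite{BDM}) gives a superpolynomial bound
for every rule. But shortest monotone paths have length $n^{O(\log d)}$
\cite{Kal2}, so bounds of the size proved here cannot come from distances.

\paragraph{4-polytopes}
Products of two polygons can have monotone paths of quadratic length
\cite{AZ2}. Pfeifle \cite{Pfe} found dual neighborly 4-polytopes with
monotone Hamilton paths for every $n\ge5$, and he showed by enumeration
that dual cyclic ones have none for $8\le n\le12$. Amenta and Ziegler
\cite{AZ1} proved that planar shadows of dual cyclic 4-polytopes have
$O(n)$ vertices, which bounds the paths of the shadow vertex rule. We know
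of no earlier subquadratic bound for arbitrary monotone paths.

\subsection{Results}

\begin{theorem}\label{thm:cyclic}
  Let $P$ be a polytope combinatorially equivalent to the dual of the
  cyclic 4-polytope with $n$ vertices. Every path in the graph of $P$
  along which a linear function strictly decreases has fewer than $90n$
  edges.
\end{theorem}

Thus, for linear orientations, Gillmann's bound holds for every pivot
rule, and his quadratic examples are not realizable for large $n$. The
theorem fails for products of two polygons, and it fails for dual cyclic
6-polytopes (Section~\ref{sect:six}).

\begin{definition}
  Let $v$ be a vertex of a face $F$ of a simple polytope with an AUSO. If
  $v=\sink(F)$, the only \emph{recursive path} in $F$ from $v$ is the
  empty path. Otherwise a recursive path is obtained as follows. Choose a
  facet $G$ of $F$ containing $v$, and follow a recursive path in $G$ from
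  $v$ to $\sink(G)$. This is a \emph{call} on $G$. If
  $\sink(G)\ne\sink(F)$, take the unique out-edge of $\sink(G)$ in $F$ and
  continue with a recursive path in $F$.

  We write $\rho(F,v)$ for the length of a shortest recursive path in $F$
  from $v$. We write $\rec(d,n)$ for the maximum of $\rho(P,v)$ over all
  simple $d$-polytopes $P$ with at most $n$ facets, all generic linear
  functions, and all vertices $v$.
\end{definition}

Every run of random facet is a recursive path. This includes the variant in
\cite{Gil} that follows a unique out-edge at once, since such a step is an
empty call followed by a pivot.

\begin{theorem}\label{thm:rec}
  If $d\ge2$, $N\ge1$, and $n\ge d(d+2)(N+3)$ are integers, then
  $\rec(d,n)\ge N^{\lfloor d/2\rfloor}$.
\end{theorem}

\begin{corollary}\label{cor:rec}
  For fixed $d\ge2$ we have $\rec(d,n)=\Theta(n^{\lfloor d/2\rfloor})$.
  For all $d\ge2$ and $m:=n-d\ge40$ we have, with absolute constants,
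  \[
    \log\rec(d,n)=\Theta\bigl(\min\{d,\sqrt m\}\cdot\log(2+m/d^2)\bigr).
  \]
  In particular $\max_d\rec(d,n)=\exp(\Theta(\sqrt n))$.
\end{corollary}

So in fixed dimension even the luckiest run of random facet can visit a
constant fraction of the number of vertices allowed by the Upper Bound
Theorem. The result does not cover algorithms that search for facets away
from the current vertex before they recurse. We make no claim about the
bit-size of the examples.

\paragraph{Three Vertices}
Theorem~\ref{thm:cyclic} is proved in Section~\ref{sect:cyclic}. The
reduced costs at any three vertices combine to a linear dependence among
the facets, and on a dual cyclic polytope a dependence must change sign
often. This prevents a monotone path from zigzagging or spiralling. We
split the vertices into three sets in the manner of \cite{Gil}.

\paragraph{Alternating Caps}
Theorem~\ref{thm:rec} is proved in Section~\ref{sect:rec}. We add two
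dimensions to a hard polytope $Y$. The sinks of the new facets lie
alternately over the two ends of $Y$, and caps shield them from the facets
of $Y$. A recursive path then has to cross $Y$ back and forth. Between the
ends the polytope is a deformed product in the sense of \cite{AZ2}.

\subsection{Notation}

The objective function is $\varphi$. It is \emph{generic} if it takes
distinct values on the vertices, and edges are directed towards smaller
values. Each facet $f_i$ has an affine slack function $\sigma_i$, which is
nonnegative on the polytope and vanishes on $f_i$. At a vertex $v$ of a
simple polytope there is a unique expansion
\[
  \varphi-\varphi(v)=\sum_i w_i(v)\,\sigma_i ,
  \qquad w_i(v)=0\text{ for }v\notin f_i .
\]
The edge at $v$ that leaves $f_i$ is outgoing exactly if $w_i(v)<0$. Zeros
are ignored when we count sign changes.

\section{Preliminaries}

\subsection{Signs on Dual Cyclic 4-Polytopes}

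Let $P$ be as in Theorem~\ref{thm:cyclic}, and let $\varphi$ be generic. By
Gale's evenness condition \cite{Zie}, the facets can be numbered modulo $n$
so that the vertices are the unions of two disjoint pairs $\{i,i+1\}$. The
2-faces $F_i:=f_i\cap f_{i+1}$ are polygons, and any two of them share a
vertex.

We use the rigidity of cyclic polytopes of even dimension \cite{She,CD}:
\emph{in every realization of a cyclic 4-polytope, any six vertices, taken
in the order of Gale's condition, have a unique affine dependence up to
scaling, and its six coefficients alternate in sign.}

\begin{lemma}\label{lem:three}
  Let $u,v,u'$ be vertices of $P$ with
  $\varphi(u)>\varphi(v)>\varphi(u')$. There are $\alpha,\beta>0$ such
  that $c:=\alpha w(u)-w(v)+\beta w(u')$ is zero or has at least five sign
  changes. Here the entries may be listed in cyclic order from any
  starting index.
\end{lemma}

\begin{proof}
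  Choose $\alpha+\beta=1$ with
  $\alpha\varphi(u)+\beta\varphi(u')=\varphi(v)$. Then
  $\sum c_i\sigma_i=0$. The $\sigma_i$ are positive multiples of the
  homogenized vertices of a polar of $P$. A nonzero dependence agrees in
  sign with some minimal dependence on the support of the latter. By
  rigidity that support has six elements, with alternating signs.
\end{proof}

\subsection{Bounding Recursive Paths}

The first lemma says that extra facets do not shorten recursive paths as
long as no improving edge leaves them.

\begin{lemma}\label{lem:copy}
  Let $X$ and $Y$ be simple polytopes with generic linear functions. Let
  $D$ be a set of vertices of $Y$ whose out-edges all end in
  $D\cup\{\sink(Y)\}$. Let $\mathcal A$ be a set of facets of $X$, and let
  $F\mapsto\hat F$ map the facets of $Y$ injectively to facets of $X$
  outside $\mathcal A$. Suppose that for each $y\in D$ there is a vertex
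  $\hat y$ of $X$ such that
  \begin{itemize}
  \item the facets at $\hat y$ are the members of $\mathcal A$ and the
    $\hat F$ with $y\in F$;
  \item the edges at $\hat y$ that leave members of $\mathcal A$ are
    incoming;
  \item the edge leaving $\hat F$ at $\hat y$ is outgoing exactly if the
    edge leaving $F$ at $y$ is.
  \end{itemize}
  Then $\rho(X,\hat y)\ge\rho(Y,y)$ for all $y\in D$.
\end{lemma}

\begin{proof}
  For a face $E\ni y$ of $Y$ and $\mathcal B\subseteq\mathcal A$, let
  $X_{E,\mathcal B}$ be the intersection of $X$ with the members of
  $\mathcal B$ and with all $\hat F$ for $F\supseteq E$. We show
  $\rho(X_{E,\mathcal B},\hat y)\ge\rho(E,y)$ by induction, first on
  $\dim X_{E,\mathcal B}$ and then on the height of $y$. We may assume
  $y\neq\sink(E)$.

  Consider the first call of a shortest recursive path. If it adds a facet
  to $\mathcal B$, it already has length at least $\rho(E,y)$. Otherwise it
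  is a call on $X_{E',\mathcal B}$ for a facet $E'\ni y$ of $E$, and its
  length is at least $\rho(E',y)$. This suffices if $y_1:=\sink(E')$ is
  the sink of $E$. If not, then $y_1\in D$, the call ends at $\hat y_1$,
  and a pivot follows. Let $y_2$ be the successor of $y_1$ in $E$. Either
  $y_2=\sink(Y)$, or the pivot leads to $\hat y_2$. In both cases the total
  length is at least $\rho(E',y)+1+\rho(E,y_2)\ge\rho(E,y)$.
\end{proof}

\begin{corollary}\label{cor:wedge}
  $\rec(d+1,n+1)\ge\rec(d,n)$.
\end{corollary}

\begin{proof}
  The wedge $\{(y,u):y\in Y,\ 0\le u\le\sigma_1(y)\}$ is simple, has one
  more facet than $Y$, and has $Y$ as the facet $u=0$. Use the function
  $\varphi(y)+Cu$ with $C$ large and generic, and apply
  Lemma~\ref{lem:copy} with $\mathcal A=\{Y\}$.
\end{proof}

Our upper bound is a deterministic version of the recurrence in
\cite{Kal1}. Let $U(d,m)$ be the number of partitions of the integers
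$0,\dots,m$ into parts of size at most $d$.

\begin{lemma}\label{lem:upper}
  For $m\ge1$ we have $\rec(d,d+m)<U(d,m)\le\exp(\pi\sqrt{2m/3})$. If
  $m\ge d^2$, then also $U(d,m)\le(2e^2m/d^2)^d$.
\end{lemma}

\begin{proof}
  Suppose $\dim F=d$ and at most $d+m$ facets of $F$ contain a vertex not
  higher than $v$, where $m\ge0$. We show $\rho(F,v)+1\le U(d,m)$ by
  induction. Call the facet through $v$ whose sink is lowest. Inside it the
  parameters are $(d-1,m)$. If a pivot follows, it leads below all $d$
  facets through $v$, and the parameters become $(d,m-d)$. Now use
  $U(d,m)=U(d-1,m)+U(d,m-d)$.

  For $\tau>0$ we have
  $U(d,m)\le e^{\tau m}\prod_{i\le d}(1-e^{-i\tau})^{-1}$. The product is at
  most $\exp(\pi^2/(6\tau))$, which gives the first estimate. For the
  second take $\tau=d/m$ and use $(1-e^{-i\tau})^{-1}\le2/(i\tau)$.
\end{proof}

\section{Monotone Paths on Dual Cyclic 4-Polytopes}\label{sect:cyclic}

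Let $P$ be as in Theorem~\ref{thm:cyclic}. A small perturbation keeps a
given path monotone, so we may assume that $\varphi$ is generic. Set
\[
  \mu^-:=\max_i\min_{F_i}\varphi,\qquad \mu^+:=\min_i\max_{F_i}\varphi .
\]
Since any two $F_i$ meet, $\mu^-\le\mu^+$. Let $S$, $R$, and $Q$ be the sets
of vertices with $\varphi<\mu^-$, with $\mu^-<\varphi<\mu^+$, and with
$\varphi>\mu^+$, respectively.

\subsection{The Vertex Sets $S$ and $Q$}

Rotate the numbering so that $\min_{F_n}\varphi=\mu^-$. Then $S$ misses
$F_n$. Each vertex of $S$ is therefore of the form
\[
  (x,y):=\{x,x+1,y,y+1\},\qquad 1\le x,\quad x+2\le y\le n-1 .
\]
An edge within $S$ either changes one coordinate by one, or is a
\emph{diagonal edge} joining $(x,x+2)$ and $(x+1,x+3)$.

Fix a monotone path in $S$. Given one of the two coordinates and an integer
$j$, a \emph{crossing} is an edge of the path on which this coordinate
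changes between $j-1$ and $j$. It is \emph{forward} if the coordinate
increases and \emph{backward} otherwise. The two kinds alternate along the
path.

\begin{lemma}\label{lem:regular}
  For each coordinate and each $j$ there is an integer $\kappa$ such that
  all but at most five crossings are \emph{regular} in the following
  sense. The other coordinate is constant on the edge. It is less than
  $\kappa$ if the crossing is forward, and greater than $\kappa$ if the
  crossing is backward.
\end{lemma}

\begin{proof}
  The reflection $i\mapsto n+1-i$ of the facet labels sends $(x,y)$ to
  $(n-y,n-x)$ and preserves the statement. So it suffices to treat $x$. We
  may assume that a crossing exists.

  Put $v_k:=(j,k)$. At most one crossing is a diagonal edge. Every other
  crossing is the edge leaving $f_{j+1}$ at some $v_k\in S$, and it is
  forward exactly if $w_{j+1}(v_k)>0$. Call $v_k$ \emph{positive} or
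  \emph{negative} according to the sign of $w_{j+1}(v_k)$.

  The vertices of $F_j$ in $S$ form an arc along which $\varphi$ first falls
  and then rises. This arc misses $F_n$ and the source of $F_j$. Hence the
  $k$ with $v_k\in S$ form an interval. Let $v_\kappa$ be the lowest of
  these vertices. Call $v_k\in S$ \emph{left} if $k<\kappa$ and
  \emph{right} if $k>\kappa$. The signs of $(w_k,w_{k+1})$ at $v_k$ are
  $(-,+)$ if $v_k$ is left and $(+,-)$ if it is right. If both kinds occur,
  the signs at $v_\kappa$ are $(+,+)$.

  The table shows four triples of such vertices, each in order of
  decreasing height. For each triple it lists the sign of $c_{j+1}$ in
  Lemma~\ref{lem:three}, followed by the signs contributed by the three
  pairs $\{k,k+1\}$ in order of increasing $k$.
  \[
  \begin{array}{l|c|ccc}
    \text{left negative, left positive, left negative}
      & - & -+ & +- & -+\\
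    \text{right positive, right negative, right positive}
      & + & +- & -+ & +-\\
    \text{left negative, right positive, $v_\kappa$ negative}
      & - & -+ & ++ & -+\\
    \text{right positive, left negative, $v_\kappa$ positive}
      & + & +- & ++ & +-
  \end{array}
  \]
  Each row has three sign changes. If two pairs overlap, two neighboring
  terms are added, which creates no further change. The only other nonzero
  entry can be $c_j$, and it adds at most one change. Since $c_{j+1}\ne0$,
  Lemma~\ref{lem:three} excludes all four triples.

  It follows that no positive $v_k\in S$ lies between two left negative
  vertices in height. Indeed, a left one gives the first row, and a right
  one gives the third or the fourth row, depending on the sign of
  $v_\kappa$. In the same way, no negative $v_k\in S$ lies between two right
  positive vertices in height.

  So between two crossings at left negative vertices the only possible
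  forward crossing is the diagonal edge. Likewise, between two crossings at
  right positive vertices the only possible backward crossing is the
  diagonal edge. That edge has only one direction, so there are at most
  three crossings of these two types together. The only other irregular
  crossings are the diagonal edge and the crossing at $v_\kappa$.
\end{proof}

\begin{proposition}\label{prop:S}
  A monotone path in $S$, or in $Q$, has at most $44(n-4)$ edges.
\end{proposition}

\begin{proof}
  Suppose that $x$ has at least $23$ crossings between $j-1$ and $j$, and
  take $\kappa$ from Lemma~\ref{lem:regular}. At least $11$ forward
  crossings are followed by a backward one. At least six of these pairs
  consist of two regular crossings. Within each such pair, $y$ passes from
  $\kappa-1$ to $\kappa$ while $x\ge j$. Symmetrically, $y$ passes at least
  six times from $\kappa$ to $\kappa-1$ while $x\le j-1$.

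  Apply Lemma~\ref{lem:regular} to these crossings of $y$, with threshold
  $\kappa'$. At least one in each direction is regular. The forward one
  gives $j<\kappa'$ and the backward one gives $\kappa'<j-1$, a
  contradiction.

  So there are at most $22$ crossings for each of the $n-4$ possible values
  of $j$. By reflection the same holds for $y$. Replacing $\varphi$ by
  $-\varphi$ exchanges $S$ and $Q$.
\end{proof}

\subsection{The Vertex Set $R$}

Here we represent the vertices by the points $(x,y)\in\Z^2$ of the strip
$2\le y-x\le n-2$, reading $\{x,x+1,y,y+1\}$ modulo $n$. The points $(x,y)$
and $(y,x+n)$ represent the same vertex. Every path lifts to the strip,
with the diagonal edges running along its two boundary lines.

A vertex in $R$ is neither the source nor the sink of any $F_i$. Hence $w_x$
and $w_{x+1}$ have opposite signs. We call the sign of $w_{x+1}$ the
\emph{heading} of $x$, and we define the heading of $y$ likewise. The two
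headings agree on the boundary of the strip. For example, $(x,x+2)$ also
lies on $F_{x+1}$, so $w_x$ and $w_{x+3}$ have opposite signs too.

The next lemma is a linear counterpart of the sign transport argument for
the set $R$ in \cite{Gil}.

\begin{lemma}\label{lem:heading}
  Both headings are preserved along every edge $(u,v)$ within $R$.
\end{lemma}

\begin{proof}
  A coordinate that changes on the edge has, at both ends, the heading in
  which it moves. This settles diagonal edges. For the other edges we may
  assume by reflection that one pair moves from $\{i-1,i\}$ to $\{i,i+1\}$,
  while $\{j,j+1\}$ is fixed. If the heading of the fixed pair changes,
  then some proper convex combination $w$ of $w(u)$ and $w(v)$ has $w_j=0$.
  This gives
  \[
    \varphi-\mu=w_{i-1}\sigma_{i-1}+w_i\sigma_i+w_{i+1}\sigma_{i+1}
    +w_{j+1}\sigma_{j+1}
  \]
  with $\mu^-<\mu<\mu^+$ and $w_{i-1}<0<w_{i+1}$. If $w_{j+1}\ge0$, then
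  $\varphi\ge\mu$ on $F_{i-1}$. If $w_{j+1}\le0$, then $\varphi\le\mu$ on
  $F_i$. Both contradict the definition of $\mu^\pm$.
\end{proof}

\begin{proposition}\label{prop:R}
  A monotone path in $R$ has at most $2n$ edges.
\end{proposition}

\begin{proof}
  If the two headings differ, then $y-x$ is strictly monotone, and there
  are at most $n$ edges. Otherwise we may assume that both are positive.

  Suppose the path goes from $(a,b)$ to $(a+1,b+1)$. Each of $(a+1,b)$ and
  $(a,b+1)$ that lies in the strip is an out-neighbor of $(a,b)$ and an
  in-neighbor of $(a+1,b+1)$. So it lies in $R$, and it has positive
  headings by Lemma~\ref{lem:heading}. We can therefore replace diagonal
  edges by two unit steps, and exchange consecutive unit steps within the
  strip. Such exchanges connect all increasing lattice paths in the strip
  with the given endpoints $(x,y)$ and $(x',y')$. Hence all of these
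  lattice paths are monotone paths.

  If $x'\ge y$ and $y'\ge x+n$, one of them passes through $(y,x+n)$, which
  gives a directed cycle in $P$. So $x'<y$ or $y'<x+n$. In both cases the
  inequalities of the strip give $x'-x<n$ and $y'-y<n$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:cyclic}}

A monotone path meets $Q$, $R$, and $S$ in this order. At most four of its
edges lie within none of the three sets. By Propositions~\ref{prop:S}
and~\ref{prop:R} its length is at most $88(n-4)+2n+4<90n$. \qed

\section{Recursive Paths on Simple Polytopes}\label{sect:rec}

Call a facet \emph{early} if it contains the source or a neighbor of the
source. A simple polytope $Y$ with a generic linear function $t$ is
\emph{$T$-hard} if, both for $t$ and for $-t$, every early facet $F$
satisfies $\rho(Y,\sink(F))\ge T$.

\begin{proposition}\label{prop:lift}
  Let $T,N\ge1$. If there is a $T$-hard polytope $Y$ of dimension $k\ge2$,
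  then there is an $NT$-hard polytope of dimension $k+2$ with at most
  $4(N+3)(k+2)$ more facets than $Y$.
\end{proposition}

We prove this in the next three subsections.

\subsection{The Construction}

Choose affine coordinates $y=(y',t)\in\R^{k-1}\times\R$ in which the two
extreme vertices of $Y$ are $q^\pm=(0,\pm1)$. We call the other vertices
\emph{middle} vertices. Since $T\ge1$, no facet contains both $q^+$ and
$q^-$. So the open segment between them lies in the interior of $Y$.

Put $M:=N+2$, and fix $0<\theta<\theta_1<\dots<\theta_M<1$ such that all
middle vertices have $|t|<\theta$. Let $n_1,\dots,n_k$ be the vertices of a
simplex in $\R^{k-1}$ with barycenter $0$. For a small $\delta>0$ set
\[
  \delta_j:=\delta^{M+1-j},\qquad \theta_0:=\theta_1-\delta_0,\qquad
  \eps_0:=1,\qquad \eps_j:=(-1)^{j+1}\quad(j\ge1).
\]
For $0\le j\le M$, \emph{cap $j$} consists of the $k$ affine functions
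\[
  \theta_j-\eps_jt+\delta_j\langle n_i,y'\rangle,\qquad i=1,\dots,k .
\]
Their only common zero is $y_j:=(0,\eps_j\theta_j)$.

We list functions $\lambda_1,\dots,\lambda_\ell$, where $\ell=k+M(k+2)$, as
follows. First comes cap $0$. Then, for $j=1,\dots,M$, come the function
$1-\eps_jt$, then cap $j$, and then $1-\eps_jt$ again. Let
$B_j=\{p_j,\dots,p_j+k+1\}$ be the indices of this $j$th group. We add the
indices $1,\dots,k$ to $B_1$, so that $B_1=\{1,\dots,2k+2\}$.

For small $\delta$ the following hold.
\begin{enumerate}
\item[(a)] If $r\in B_j$, then $\lambda_r>0$ on $Y\cap\{\eps_jt\le\theta\}$,
  and $-\lambda_r$ orients the edges of $Y$ as $\eps_jt$ does.
\item[(b)] For $j\ge2$, all $\lambda_r$ with $r\in B_{j-1}\cup\dots\cup B_M$
  are positive at $y_j$, except those of cap $j$. All $\lambda_r$ with
  $r>k$ are positive at $y_0$.
\item[(c)] If $r\in B_{j-1}$, then $-\lambda_r$ is a constant plus a
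  combination of the functions of cap $j$ with strictly positive
  coefficients.
\item[(d)] Let $W$ be the set on which some function of cap $0$ is $\le0$
  and all functions of cap $1$ are $\ge0$. Then $W$ lies in the interior of
  $Y$, and $\lambda_r>0$ on $W$ for all $r\ge2k+2$.
\end{enumerate}
Properties (a) and (b) are immediate. For (c), note that
$\eps_{j-1}=-\eps_j$ and that $-\delta_hn_i/\delta_j$ lies in the interior
of the simplex for $h<j$. For (d), put
$g:=\max_i(-\langle n_i,y'\rangle)$, which is at least a constant times
$\|y'\|$. On $W$ we have
$\theta_0-\delta_0g\le t\le\theta_1-\delta_1g$, and hence
$g\le\delta/(1-\delta)$. So $W$ shrinks to $y_1$ as $\delta\to0$.

Now fix $\delta$. Choose $K$ large and then $Z$ much larger. Define
\[
  \Psi_s:=Z+t+\sum_{r<s}(s-r)K^r\lambda_r,\qquad
  \Lambda_a:=\Psi_{a+1}-\Psi_a=\sum_{r\le a}K^r\lambda_r ,
\]
and
\[
  X_0:=\{(x,z,y)\in\R^2\times Y\;:\;|z|+s|x|\le\Psi_s(y)
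  \text{ for }s=1,\dots,\ell+1\}.
\]
The objective function is $z$. There are $4(\ell+1)\le4(N+3)(k+2)$ new
inequalities. The polytope is symmetric under $x\mapsto-x$ and under
$z\mapsto-z$.

Let $H_s$ be the inequality $z+sx\le\Psi_s$, and let $\sigma_s$ be its
slack. For $a\le\ell$, on the hyperplane $\sigma_a=0$ we have
$x=\Lambda_a-\sigma_{a+1}$ and
\begin{align}
  z&=Z+t+a\,\sigma_{a+1}-\sum_{r\le a}rK^r\lambda_r ,\label{eq:z}\\
  \sigma_s&=(s-a)\,\sigma_{a+1}+\sum_{a<r<s}(s-r)K^r\lambda_r
  \qquad(s>a).\label{eq:later}
\end{align}
If also $\sigma_{a+1}=0$, then
\begin{equation}\label{eq:earlier}
  \sigma_s=\sum_{s<r\le a}(r-s)K^r\lambda_r\qquad(s<a).
\end{equation}
In each of these sums the last term dominates, up to an affine function of
$y$ whose coefficients are smaller by a factor $O(1/K)$.

\subsection{Some Vertices of the Construction}

A vertex of $X_0$ is \emph{simple} if exactly $k+2$ inequalities are tight
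there. The \emph{slab} is the region $|t|\le\theta$.

\begin{lemma}\label{lem:slab}
  At each point of $X_0$ in the slab at most two new inequalities are
  tight. If one of them is $H_a$ with $2\le a\le\ell$, the other can only
  be $H_{a\pm1}$.

  For each middle vertex $y$ of $Y$ and each $a\in B_j$, there is a simple
  vertex $[a,y]$ over $y$ on $H_a$ and $H_{a+1}$. Its edge leaving
  $H_{a+1}$ is incoming. Its edges leaving facets of $Y$ are directed as at
  $y$ under $\eps_jt$.
\end{lemma}

\begin{proof}
  In the slab, (a) gives $0<\Lambda_1<\dots<\Lambda_\ell$. Since $Z$ is
  large, the fiber over $y$ is a polygon with $4(\ell+1)$ edges, in which
  $H_a$ and $H_{a+1}$ meet at $x=\Lambda_a$. The directions follow from
  \eqref{eq:z} and (a).
\end{proof}

\begin{lemma}\label{lem:stations}
  For $2\le j\le M$ and $a\in B_{j-1}\cup\{p_j\}$, there is a simple vertex
  $v_{a,j}$ whose tight inequalities are
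  \[
    H_a,\ H_{a+1},\quad\text{and}\quad H_{p_j+2},\dots,H_{p_j+k+1}.
  \]
  It satisfies $\eps_jt>\theta$ and $z>0$. If $a\in B_{j-1}$, it is the
  unique minimizer of $z$ on the face $\sigma_a=0$.
\end{lemma}

\begin{proof}
  Set $\sigma_a=\sigma_{a+1}=0$. By \eqref{eq:later}, the other $k$
  equations tend, after scaling, to the equations of cap $j$ as
  $K\to\infty$. So they have a unique solution, and it tends to $y_j$. By
  (b), \eqref{eq:later}, and \eqref{eq:earlier}, all other $\sigma_s$ are
  positive there, and $x=\Lambda_a>0$. Also $z>0$, and $y$ is interior to
  $Y$. So all remaining inequalities are strict.

  Let $a\in B_{j-1}$. By (c), \eqref{eq:z}, and \eqref{eq:later}, on
  $\sigma_a=0$ we have
  \[
    z=\text{const}+a\,\sigma_{a+1}
    +\sum_{s=p_j+2}^{p_j+k+1}\nu_s\bigl(\sigma_s-(s-a)\sigma_{a+1}\bigr)
  \]
  with $0<\nu_s=O(K^{a+1-s})=O(1/K)$. So all $k+1$ slacks have positive
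  coefficients.
\end{proof}

Call $z\pm sx\le\Psi_s$ a \emph{top inequality} if $s\le k+1$.

\begin{lemma}\label{lem:top}
  The function $z$ has a unique maximizer on $X_0$, and only top
  inequalities are tight there. At any point of $X_0$ where three top
  inequalities are tight, every tight inequality has the form
  $z\pm sx\le\Psi_s$ with $s\in B_1$.
\end{lemma}

\begin{proof}
  Put $u_s:=\Psi_s-z\ge s|x|$. Then $K\lambda_1=u_2-u_1$, and
  $K^r\lambda_r=u_{r+1}-2u_r+u_{r-1}$ for $r\ge2$. The average of cap $0$
  is $\theta_0-t$. Therefore
  \[
    z=Z+\theta_0-u_1-\frac1k\sum_{r\le k}\lambda_r
     =Z+\theta_0-\sum_{s\le k+1}\nu_su_s ,
  \]
  where $\nu_1=1+O(1/K)$ and $\nu_s=K^{1-s}(1/k+O(1/K))$ for $s\ge2$. All
  $\nu_s$ are positive. So the maximum is attained only at
  $(0,Z+\theta_0,y_0)$. By (b) this point is feasible, and only top
  inequalities are tight there.

  Now let three top inequalities be tight at $(x,z,y)$, where we may assume
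  $x\ge0$. If $\lambda_1,\dots,\lambda_k$ were all positive at $y$, each top
  inequality would define an edge of the planar region that they cut out,
  and no three would meet. So some function of cap $0$ is $\le0$.

  Some $H_a$ with $a\le k+1$ is tight, so
  $0\le\sigma_{a+1}\le\Lambda_a=O(K^{k+1})$. Hence $z>0$, and
  \eqref{eq:later} gives
  \[
    \sigma_s=K^{s-1}\bigl(\lambda_{s-1}(y)+O(1/K)\bigr)\qquad(s\ge k+3).
  \]
  In particular all functions of cap $1$ are at least $-O(1/K)$. By
  compactness, the distance from $y$ to $W$ tends to $0$ uniformly as
  $K\to\infty$. By (d), $y$ is interior to $Y$, and $\sigma_s>0$ for
  $s\ge2k+3$.
\end{proof}

Let $X$ arise from $X_0$ by a small generic change of the constants in the
new inequalities. Since $Y$ is simple, so is $X$. Let $\varphi$ be a generic
linear function close to $z$. From now on $H_s$ also denotes the
corresponding facet of $X$, and $\hat F$ denotes the facet of $X$ given by a
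facet $F$ of $Y$.

Simple vertices persist under the perturbation, and so do the directions of
their non-horizontal edges. By compactness, inequalities that are tight at a
common point of $X$ are also tight at a common point of $X_0$, and the same
holds within the slab. So Lemmas~\ref{lem:slab} and~\ref{lem:stations} and
their mirror images hold for $X$.

The source of $X$ lies only on top facets. Each of its neighbors shares
$k+1\ge3$ of them. By Lemma~\ref{lem:top}, \emph{every early facet of $X$ is
some $H_a$ with $a\in B_1$, or its mirror image under $x\mapsto-x$.}

\subsection{Counting the Calls}

\begin{lemma}\label{lem:cross}
  Let $2\le j\le M-1$ and $a\in B_j$. If $v$ is a vertex of $H_a$ with
  $\eps_jt>\theta$, then $\rho(H_a,v)\ge T$.
\end{lemma}

\begin{proof}
  Hardness is symmetric in $\pm t$, so we write the proof for $\eps_j=1$.
  Let $G$ be one of the faces
  \[
    H_a,\qquad H_a\cap H_{a+1},\qquad
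    H_{a-1}\cap H_a\ \ (\text{the last only if }a-1\in B_j).
  \]
  Put $b:=a-1$ in the last case and $b:=a$ otherwise. The sink of $G$ is
  $v_{b,j+1}$, which has $t<-\theta$. Call a vertex of $H_a$ \emph{high} if
  it has $t>\theta$, or if it is $[a-1,y]$ or $[a,y]$ for a neighbor $y$ of
  $q^+$. We show $\rho(G,v)\ge T$ for all high $v\in G$, by induction on
  $\dim G$ and then on $\varphi(v)$. Let the first call be on $G\cap H$,
  where $H$ is a facet of $X$.

  \emph{Case 1: $H=\hat F$ for a facet $F$ of $Y$.} Since $v$ is high, $F$
  is early. So $y:=\sink(F)$ is a middle vertex. By Lemma~\ref{lem:slab}
  the call ends at $[b,y]$, and what remains is a recursive path in $G$
  from $[b,y]$. Apply Lemma~\ref{lem:copy} to $G$ and $Y$, with $D$ the set
  of middle vertices. Take $\mathcal A=\{H_a\cap H_{a+1}\}$ if $G=H_a$, and
  $\mathcal A=\emptyset$ otherwise. The remaining length is at least
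  $\rho(Y,y)\ge T$.

  \emph{Case 2: $G\cap H$ is again one of the listed faces.} The call alone
  has length at least $T$, by induction.

  \emph{Case 3: any other call.} This call ends at a vertex with
  $t>\theta$. Indeed, if it is on $H_{a-1}\cap H_a$, then $a-1\in B_{j-1}$
  and it ends at $v_{a-1,j}$. Otherwise $G\cap H$ misses the slab, by
  Lemma~\ref{lem:slab}. As it is convex and contains $v$, it lies in
  $t>\theta$.

  So the call does not end at the sink of $G$, and a pivot follows. Suppose
  the pivot edge reaches the level $t=\theta$. No vertex of $Y$ lies on that
  level. Hence the $k+1$ facets containing the edge are $H_a$, one of
  $H_{a\pm1}$, and $k-1$ facets $\hat F$. The latter define an edge of $Y$
  from $q^+$ to a middle vertex $y$, and the pivot ends at $[a-1,y]$ or
  $[a,y]$. So the pivot always ends at a high vertex below $v$, and
  induction applies.
\end{proof}

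\begin{proof}[Proof of Proposition~\ref{prop:lift}]
  By the symmetries of $X_0$, it suffices to consider the function
  $\varphi$ and a recursive path in $X$ from $\sink(H_a)$ with $a\in B_1$.
  Let $V_j$ be the set of all vertices $v_{a,j}$ from
  Lemma~\ref{lem:stations}. The path starts in $V_2$.

  A vertex of $V_j$ lies only on facets $H_s$ with $s\in B_{j-1}\cup B_j$.
  For $s\in B_{j-1}$ the sink of $H_s$ is $v_{s,j}$. It is not the sink of
  $X$, since it has $z>0$. Its out-edge leads to $v_{s+1,j}$, since these two
  vertices share $k+1$ facets.

  Suppose the path is at a vertex of $V_j$ between two calls, where
  $2\le j\le M-1$. A call on $H_s$ with $s\in B_{j-1}$, followed by its
  pivot, returns to $V_j$. So eventually there is a call with $s\in B_j$.
  By Lemma~\ref{lem:cross} it has length at least $T$, and its pivot leads
  to $V_{j+1}$. In total the path has at least $(M-2)T=NT$ edges.
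\end{proof}

\subsection{Proving Theorem~\ref{thm:rec} and Corollary~\ref{cor:rec}}

A polygon whose two monotone chains have $N+2$ edges each is $N$-hard.
Repeated use of Proposition~\ref{prop:lift} gives an $N^h$-hard polytope of
dimension $2h$ with at most
\[
  2(N+2)+\sum_{i=2}^h8i(N+3)\le2h(2h+2)(N+3)
\]
facets. This proves Theorem~\ref{thm:rec} for even $d$. For odd $d$ apply
Corollary~\ref{cor:wedge} once. \qed

For fixed $d$, the matching upper bound is the Upper Bound Theorem
\cite{Zie}. The upper bound in the second statement of
Corollary~\ref{cor:rec} is Lemma~\ref{lem:upper}. For the lower bound when
$m>40d^2$, take $N=\lfloor m/(2d^2)\rfloor-3$. When $40\le m\le40d^2$, let
$d'\le d$ be the largest even number with $5d'(d'+2)\le m$. Then
$d'=\Omega(\min\{d,\sqrt m\})$. Theorem~\ref{thm:rec} with $N=2$ and
Corollary~\ref{cor:wedge} give $\rec(d,n)\ge\rec(d',m)\ge2^{d'/2}$. \qed

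\section{Remarks}

\subsection{Dual Cyclic 6-Polytopes}\label{sect:six}

\begin{proposition}
  For $n=3N+1$ there are dual cyclic 6-polytopes with $n$ facets and
  linear functions that admit monotone paths of length $\Omega(n^2)$.
\end{proposition}

\begin{proof}
  Take the three clusters of points $-1+\eps i$, $\eps i$, and
  $1+\eps(i+\frac12)$, for $i=1,\dots,N$. Consider the polynomials $p$ of
  degree at most six whose values at these points and whose coefficient
  $p_6$ of $\xi^6$ are nonnegative. Normalize them by
  $p_6+\eta\sum p(\xi)=1$, where $\eta>0$ and the sum runs over the $3N$
  points. This is a dual cyclic 6-polytope, in which $p_6\ge0$ corresponds
  to the point at infinity of the moment curve.

  Among its vertices are the polynomials with two consecutive roots in each
  cluster. They become monic as $\eta\to0$. Let $\eps\alpha$, $\eps\beta$,
  and $\eps\gamma$ be the sums of the offsets of the three root pairs from
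  $-1$, $0$, and $1$. Then $\alpha$ is odd and $\gamma$ is even. For the
  monic polynomials,
  \[
    p'(-1)+p'(1)=-4\eps(\alpha+\gamma)-4\eps^2\beta(\alpha-\gamma)
    +\eps^2g(\alpha,\gamma)+O(\eps^3)
  \]
  for some function $g$. Advance the two outer pairs in turn, so that
  $\alpha-\gamma$ alternates between $1$ and $-1$. After each of these
  steps, move the middle pair through its whole cluster, to the right or to
  the left accordingly. For small $\eps$, and then small $\eta$, this path
  is monotone for $p'(-1)+p'(1)$.
\end{proof}

\subsection{Conclusion}

The gap between random edge and random facet on dual cyclic 4-polytopes
exists only for abstract orientations. The weakness of recursion that it
exhibits does occur in linear programs, and no way of choosing the incident
facet removes it.

Two questions remain open. We do not know the order of the longest monotone
path on dual cyclic polytopes of even dimension $d\ge6$. Also, for odd $d$
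and for growing $d$ our examples were not optimized, and we have not
determined the constant in the exponent of $\max_d\rec(d,n)$.

\begin{thebibliography}{99}

\bibitem{AZ1} N.~Amenta and G.~M. Ziegler, \emph{Shadows and slices of
  polytopes}, Proc. 12th ACM Symposium on Computational Geometry, 1996,
  10--19.

\bibitem{AZ2} N.~Amenta and G.~M. Ziegler, \emph{Deformed products and
  maximal shadows of polytopes}, Contemp. Math. \textbf{223} (1999), 57--90.

\bibitem{BDM} J.~Balig\'acs, Y.~Disser, and N.~Mosis, \emph{Finding the sink
  of an acyclic unique sink orientation takes superpolynomial time},
  arXiv:2612.37748.

\bibitem{Bla} A.~E. Black, \emph{Exponential lower bounds for many pivot
  rules for the simplex method}, arXiv:2403.04886.

\bibitem{BX} A.~E. Black and L.~Xue, \emph{Any proof of polynomial Hirsch
  must be completely incoherent}, arXiv:2607.11628.

\bibitem{CD} R.~Cordovil and P.~Duchet, \emph{Cyclic polytopes and oriented
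  matroids}, European J. Combin. \textbf{21} (2000), 49--64.

\bibitem{DLMM} Y.~Disser, G.~Loho, M.~Maat, and N.~Mosis, \emph{Lower bounds
  for ranking-based pivot rules}, arXiv:2512.16684.

\bibitem{FHZ} O.~Friedmann, T.~D. Hansen, and U.~Zwick, \emph{Random-Facet
  and Random-Bland require subexponential time even for shortest paths},
  arXiv:1410.7530.

\bibitem{Gar} B.~G\"artner, \emph{The Random-Facet simplex algorithm on
  combinatorial cubes}, Random Structures Algorithms \textbf{20} (2002),
  353--381.

\bibitem{Gil} R.~Gillmann, \emph{The random edge simplex algorithm on dual
  cyclic 4-polytopes}, arXiv:math/0605117.

\bibitem{Kal1} G.~Kalai, \emph{A subexponential randomized simplex
  algorithm}, Proc. 24th ACM Symposium on Theory of Computing, 1992,
  475--482.

\bibitem{Kal2} G.~Kalai, \emph{Upper bounds for the diameter and height of
  graphs of convex polyhedra}, Discrete Comput. Geom. \textbf{8} (1992),
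  363--372.

\bibitem{Mat} J.~Matou\v{s}ek, \emph{Lower bounds for a subexponential
  optimization algorithm}, Random Structures Algorithms \textbf{5} (1994),
  591--607.

\bibitem{MSW} J.~Matou\v{s}ek, M.~Sharir, and E.~Welzl, \emph{A
  subexponential bound for linear programming}, Algorithmica \textbf{16}
  (1996), 498--516.

\bibitem{Pfe} J.~Pfeifle, \emph{Long monotone paths on simple 4-polytopes},
  arXiv:math/0402247.

\bibitem{She} I.~Shemer, \emph{Neighborly polytopes}, Israel J. Math.
  \textbf{43} (1982), 291--314.

\bibitem{Zie} G.~M. Ziegler, \emph{Lectures on Polytopes}, Graduate Texts in
  Mathematics 152, Springer, 1995.

\end{thebibliography}

\end{document}
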